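# Optimal Equilibrium Guarantees for the Ranking Game in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The ranking game of Sikchi et al. (2023) learns a policy from expert observations and offline rankings. Its main theorem bounds the imitation gap at an approximate equilibrium, but does not cover the offline rankings. We strengthen it in two ways. For the original loss, we prove a sharp bound that improves the dependence on the generalization error from $\epsilon_r^{1/4}$ to $\epsilon_r^{1/2}$ and allows arbitrary offline rankings. We then give a ranking loss under which the errors of the two data sources multiply. With $N$ state-only expert trajectories, $M$ Bradley–Terry rankings of coverage $C$, and a reward class of log-size $d$, every equilibrium has normalized gap $O(\min\{1,\sqrt{d/N}\}\cdot\min\{1,\sqrt{Cd/M}\})$. We show that this rate is minimax optimal. If the rankings are adversarial, the same equilibria still have gap $O(\sqrt{d/N})$.

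## 1 Introduction

Expert observations show an agent where to go, and rankings tell it which of two behaviors is better. Sikchi et al. (2023) combine the two in `rank-game`, where a reward agent fits rankings and a policy agent maximizes the fitted reward. In their experiments, a few offline rankings make hard Learning from Observation (LfO) tasks solvable.

Their guarantee (Theorem 4.1 of that paper) leaves two issues open. (1) It scales with the square root of the policy error and the fourth root of the generalization error, and neither exponent is shown to be necessary. (2) It concerns the game without offline rankings, so it cannot say how much they help or how much wrong rankings hurt.

We resolve both. We first bound the equilibrium gap of their loss $L_k$, with or without offline rankings, and give equilibria that attain the bound. These expose two limits of $L_k$: the square root of the policy error is unavoidable, and even correct rankings can cause a gap that persists with infinite data.

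Our main result is a ranking loss with neither defect. We fit an *anchor* reward to the rankings, and use the expert trajectories only to estimate how each candidate reward differs from the anchor. Accurate rankings make these differences small, and so easy to estimate. The resulting gap is (a) linear in both players' errors, (b) of the order of the *product* of the optimal rates for observations alone and for rankings alone, and (c) minimax optimal. Under constant coverage, $O(d/\varepsilon)$ samples of each kind give normalized gap $\varepsilon$, whereas either kind alone needs $\Omega(d/\varepsilon^2)$.

## 2 Related Work

| Result | Expert data | Rankings | Worst-case statistical error |
|---|---|---|---|
| Xu et al. (2024), Li et al. (2025) | states and actions | none | $\sqrt{d/N}$ |
| Zhan et al. (2024) | none | offline | $\sqrt{Cd/M}$ |
| Tiapkin et al. (2024) | states and actions | from a cloned policy | $\mathrm{poly}/\sqrt{NM}$ in finite or linear MDPs |
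| Theorems 4.2 and 4.4 | states suffice | offline | $\min\{1,\sqrt{d/N}\}\min\{1,\sqrt{Cd/M}\}$, optimal |

*Table 1: Leading dependence on the data, omitting horizon and link factors. "poly" is polynomial in the size or dimension of the MDP.*

**Equilibria of Imitation Games**: Syed & Schapire (2007) cast apprenticeship learning as a max-min game solved by multiplicative weights. Swamy et al. (2021) bound the gap of such games linearly in the equilibrium error. We use both ideas. Least-squares discriminators and their $\chi^2$-type divergences appear in Mao et al. (2017). Li et al. (2025) prove variance-dependent bounds whose worst case remains $\sqrt{d/N}$. Zhou et al. (2026) obtain a $1/N$ rate for a regularized duality gap, whereas we bound the imitation gap itself. The last two works also bound environment interaction, which we leave to the policy optimizer.

**Learning from Preferences**: Brown et al. (2019) learn rewards from ranked demonstrations. Zhu et al. (2023) and Zhan et al. (2024) optimize pessimistically over a confidence set of rewards, so that the data need only cover the comparator policy. Our confidence set and our notion of coverage follow theirs.

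**Combining Demonstrations and Preferences**: The closest result is that of Tiapkin et al. (2024), who already found a multiplicative benefit: $N$ demonstrations reduce the sample complexity of preference-based learning to $\tilde O(\mathrm{poly}/(\varepsilon^2N))$ in finite and linear MDPs. They clone the expert's actions, collect preferences from the clone, and regularize toward it. We need no actions, no model of the expert's policy, no structure on the MDP, and no control over the collection of rankings. We also prove a matching lower bound and tolerate wrong rankings. Lazzati & Metelli (2025) study robust decisions over the rewards consistent with several kinds of feedback. Saha & Das (2026) compare empirically several ways of adding preferences to adversarial imitation.

## 3 Background

Consider an MDP with discount $\gamma\in(0,1)$. Rewards are functions of $x$, which is a state in LfO and a state-action pair otherwise. A policy $\pi$ has normalized discounted visitation $\rho^\pi$ and return $J(R;\pi)=\mathbb E_{\rho^\pi}[R]/(1-\gamma)$. Policies may be mixed at the start of an episode. The expert $\pi^E$ is any policy, not necessarily optimal, and has visitation $\rho^E$. The unknown reward $R_{gt}$ takes values in $[0,R^E_{\max}]\subseteq[0,R_{\max}]$. Write
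$$\mathrm{Gap}(\pi)=J(R_{gt};\pi^E)-J(R_{gt};\pi).$$

**The Ranking Game**: A pair $(\hat\pi,\hat R)$ is an *$(\epsilon_\pi,\epsilon_L)$-equilibrium* if $J(\hat R;\hat\pi)\ge J(\hat R;\pi)-\epsilon_\pi$ for every $\pi$, and the reward agent's loss against $\hat\pi$ is within $\epsilon_L$ of its infimum. For $0<k\le R_{\max}$, the loss of Sikchi et al. is, up to scale,
$$L_k(R;\pi)=\mathbb E_{\rho^E}(R-k)^2+\mathbb E_{\rho^\pi}R^2+\beta\big[\mathbb E_{\rho^+}(R-k)^2+\mathbb E_{\rho^-}R^2\big].\tag{1}$$
Here $\rho^+$ and $\rho^-$ average the preferred and the dispreferred offline behaviors, and may be arbitrary distributions. Their weight $\alpha$ corresponds to $\beta=(1-\alpha)/\alpha$.

**The Original Guarantee**: Let $\beta=0$. Suppose $\hat R$ minimizes, over all tabular rewards with values in $[0,R_{\max}]$, an empirical loss uniformly within $2R_{\max}^2\epsilon_r$ of (1). Their theorem states that
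$$|\mathrm{Gap}(\hat\pi)|\le\frac{4R^E_{\max}}{1-\gamma}\sqrt{\frac{(1-\gamma)\epsilon_\pi+4R_{\max}\sqrt{\epsilon_r}}{k}}.\tag{2}$$
The pointwise minimizer of (1) takes values in $[0,k]$. So these hypotheses give an equilibrium with $\epsilon_L=4R_{\max}^2\epsilon_r$, with the infimum taken over all rewards.

## 4 Optimal Guarantees for the Ranking Game

We first determine what $L_k$ guarantees. We then introduce the anchored loss, show how to optimize its game, and prove a matching lower bound.

### 4.1 A Sharp Bound for the Ranking Loss $L_k$

**Theorem 4.1.** (Worst-case equilibrium of $L_k$) *Let $(\hat\pi,\hat R)$ be an $(\epsilon_\pi,\epsilon_L)$-equilibrium for (1). Put $a=(1-\gamma)\epsilon_\pi/k$, $b=\sqrt{2\epsilon_L}/k$ and $c=\sqrt2-1$.*

*(a) If the infimum is over all measurable rewards, then for any offline rankings*
$$|\mathrm{Gap}(\hat\pi)|\le\frac{R^E_{\max}}{1-\gamma}\min\{1,\Gamma\},\qquad \Gamma=c\beta+\sqrt{1+\beta}\left(\frac b2+\sqrt{a+\Big(c\sqrt\beta+\frac b2\Big)^2}\right).\tag{3}$$

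*(b) If $\beta=0$ or $b=0$, and $\Gamma\le\gamma$, then equality holds for an LfO instance with at most four states. As $\beta\to0$, there are exact equilibria with an optimal expert, correct offline rankings, and gap $(c-o(1))\sqrt\beta\,R^E_{\max}/(1-\gamma)$.*

*(c) Let $\beta=0$ and $\phi=2R_{gt}/R^E_{\max}-1$. If the infimum is over any class containing $\frac k2(1+s\phi)$ for all $|s|\le1$, then (3) holds with $\sqrt{2a+b^2}$ in place of $\Gamma$.*

*Proof.* See Appendix A.1. ∎

**Comments on Theorem 4.1**: Under the hypotheses of (2), part (a) gives
$$|\mathrm{Gap}(\hat\pi)|\le\frac{R^E_{\max}}{1-\gamma}\left(\sqrt{\frac{(1-\gamma)\epsilon_\pi}{k}}+\frac{R_{\max}}{k}\sqrt{8\epsilon_r}\right).$$
The exponent of $\epsilon_r$ doubles, and Appendix A.1 shows that it cannot increase further. Also, $y=\min\{1,\Gamma\}$ satisfies $y^2\le a+by\le a+b$, so (3) is always at most a quarter of (2). Part (c) removes the need for the reward class to represent a density ratio. Part (b) shows that further progress requires a different loss.

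### 4.2 An Anchored Ranking Loss for the Reward Agent

Let $\mathcal R$ be a finite class of rewards with values in $[0,R_{\max}]$ that contains $R_{gt}$. Put $V_{\max}=R_{\max}/(1-\gamma)$. The normalized return of a trajectory $\tau=(x_0,x_1,\dots)$ is
$$G_R(\tau)=V_{\max}^{-1}\sum_t\gamma^tR(x_t)\in[0,1].$$

**Data**: The learner has $N\ge1$ i.i.d. trajectories from the expert's law $\mathbb P^E$. It also has $M\ge1$ i.i.d. rankings $(\tau_j,\tau'_j,y_j)$, where $y_j\in\{0,1\}$ indicates whether $\tau_j$ is preferred. The two samples may depend on each other. Let $\nu$ be the law of $(\tau_j,\tau_j')$, let $\nu'$ be the law of $\tau'_j$, and let $P^*(\tau,\tau')=\Pr(y=1\mid\tau,\tau')$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\|\cdot\|_M$ for its empirical version.

The learner models the annotator by any functions $P_R(\tau,\tau')\in[0,1]$, $R\in\mathcal R$. The model's unknown error is $\xi=\|P^*-P_{R_{gt}}\|_\nu$.

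**Coverage**: For independent $\tau\sim\mathbb P^E$ and $\tau'\sim\nu'$, define
$$\|f\|_E^2=\mathbb E\big(f(\tau)-f(\tau')\big)^2=\sigma_E^2(f)+\sigma_{\nu'}^2(f)+(\mathbb E_Ef-\mathbb E_{\nu'}f)^2,\tag{4}$$
where $\sigma$ denotes standard deviation. The information carried by the rankings is measured by
$$\omega(s)=\max\big\{\|G_R-G_{R'}\|_E:\ R,R'\in\mathcal R,\ \|P_R-P_{R'}\|_\nu\le s\big\}.$$
In the *standard setting*:

- $P_R=\Phi(G_R(\tau)-G_R(\tau'))$ for a link with $\Phi'\ge1/\kappa$ on $[-1,1]$, and $\xi=0$;
- $\nu=\nu'\otimes\nu'$, and $\mathbb P^E$ has density at most $C$ with respect to $\nu'$.

A change of measure and the mean value theorem then give $\omega(s)\le\min\{2,\kappa\sqrt C\,s\}$. The logistic (Bradley–Terry) link allows $\kappa=6$.

**The Loss**: Fix $\delta\in(0,1)$ and set
$$d=\lceil\log(16|\mathcal R|^2/\delta)\rceil,\qquad u=\sqrt{d/N},\qquad v=\sqrt{d/M}.$$
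Assume $\max\{N,M\}\ge8d$. The anchor and its confidence set are
$$R_0\in\arg\min_{R\in\mathcal R}\sum_{j}\big(P_R(\tau_j,\tau'_j)-y_j\big)^2,\qquad\mathcal R_0=\{R\in\mathcal R:\|P_R-P_{R_0}\|_M\le8v\}.$$
Let $\mathcal R^\pm=\mathcal R\cup\{R_{\max}-R:R\in\mathcal R\}$. For $R\in\mathcal R^\pm$, put $f_R=G_R-G_{R_0}\in[-1,1]$.

The *median of means* of $n\ge8d$ numbers is a median of the averages of $8d$ disjoint blocks of size $\lfloor n/(8d)\rfloor$. If $N\ge8d$, evaluate $f_R$ on the expert trajectories and define the margin
$$\ell(R)=\begin{cases}\text{median of means of }f_R,&R\in\mathcal R_0,\\ \max\{-1,\ \bar f_R-2\hat\sigma(f_R)u-8u^2\},&R\notin\mathcal R_0,\end{cases}$$
where $\bar f$ is the sample mean and $\hat\sigma^2(f)$ is the unbiased sample variance. If $N<8d$, use the median of means of $f_R(\tau'_1),\dots,f_R(\tau'_M)$ for $R\in\mathcal R_0$, and set $\ell(R)=-1$ otherwise.

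The reward agent chooses a distribution $w$ on $\mathcal R^\pm$ and gives the reward $R_w=\sum_Rw(R)R$ to the policy agent. Its loss is
$$L_{\rm anc}(w;\pi)=\sum_{R\in\mathcal R^\pm}w(R)\big[J(R;\pi)-V_{\max}\,\ell(R)\big].\tag{5}$$

If $\ell(R)$ estimated the expert's normalized return, (5) would be the classical supremum loss. Instead it estimates that return minus the expert's return under $R_0$. The anchor thus acts as a control variate. Its mean never needs to be estimated, because adding a constant to (5) changes neither player's best response.

**Theorem 4.2.** (Performance of the anchored equilibrium) *With probability at least $1-\delta$, every $(\epsilon_\pi,\epsilon_L)$-equilibrium for (5) satisfies*
$$\mathrm{Gap}(\hat\pi)\le\epsilon_\pi+\epsilon_L+V_{\max}\Big[16\,\omega\big(10\max\{v,\xi\}\big)\min\{1,u\}+18u^2\,\mathbf 1\{\xi>v\}\Big]\tag{6}$$
*and*
$$|\mathrm{Gap}(\hat\pi)|\le\epsilon_\pi+\epsilon_L+19V_{\max}\sqrt{d/N}.\tag{7}$$
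*Bound (7) holds even if an adversary chooses the rankings after seeing the expert data. In the standard setting, (6) gives*
$$\mathrm{Gap}(\hat\pi)\le\epsilon_\pi+\epsilon_L+32V_{\max}\min\Big\{1,\sqrt{\tfrac dN}\Big\}\min\Big\{1,5\kappa\sqrt{\tfrac{Cd}M}\Big\}.\tag{8}$$

*Proof.* See Appendix A.2. ∎

**Comments on Theorem 4.2**: The loss uses no knowledge of $C$, $\omega$ or $\xi$. The rankings need to cover only the expert, and not the policies that the agent tries. Bound (8) has no additive $d/N$ term, so it keeps improving when $M\gg CN$. This is why we use medians of means on $\mathcal R_0$. Bounds (6) and (8) let the agent outperform the expert, while (7) is two-sided like (2).

**Ranking the Observations Themselves**: Suppose $N=2M\ge8d$, and an annotator following $\Phi$ ranks the expert trajectories in disjoint pairs. Then $C=1$ automatically, and (8) gives
$$\mathrm{Gap}(\hat\pi)\le\epsilon_\pi+\epsilon_L+227\,\kappa V_{\max}\,d/N.$$
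So one noisy bit per pair of trajectories improves the optimal LfO rate from $\sqrt{d/N}$ to $d/N$, in every MDP and for every expert.

**Infinite Classes**: One can take $\mathcal R$ to be a sup-norm net of radius $R_{\max}/(2NM)$ and apply the theorem to the point nearest $R_{gt}$. For a correct 1-Lipschitz link, that point has $\xi\le1/(NM)\le v$. Hence (8) holds with an additional term $V_{\max}/(NM)$.

### 4.3 Optimizing the Anchored Game

The multiplicative-weights method of Syed & Schapire (2007) applies to (5) and needs only a policy optimizer and rollouts.

> **Algorithm 1: Anchored ranking game**
> 1. Compute the margins $\ell$. Let $w_1$ be uniform on $\mathcal R^\pm$, and let $\eta=\frac13\sqrt{8d/T}$.
> 2. For $t=1,\dots,T$:
>    - Find an $\epsilon$-optimal policy $\pi_t$ for $R_{w_t}$, and draw one rollout $\tilde\tau_t$ from it.
>    - Set $w_{t+1}(R)\propto w_t(R)\exp(-\eta[G_R(\tilde\tau_t)-\ell(R)])$.
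> 3. Return the uniform mixture $\hat\pi$ of the $\pi_t$ and the average $\hat w$ of $w_1,\dots,w_T$.

**Lemma 4.3.** (Reaching an equilibrium) *With probability at least $1-\delta$ over the rollouts, Algorithm 1 returns an equilibrium with $\epsilon_\pi+\epsilon_L\le\epsilon+4V_{\max}\sqrt{d/T}$.*

*Proof.* See Appendix A.3. ∎

### 4.4 A Matching Lower Bound

**Theorem 4.4.** (Optimality of the product) *Fix $C\ge2$ and integers $D\ge1$ and $N,M\ge0$. There is a finite MDP with $2^D$ state-only rewards, each with an optimal deterministic expert, in the standard setting with the logistic link, for which the following holds. Every LfO learner, even one that knows the dynamics, satisfies for some $R_{gt}$ in the class*
$$\Pr\left(\mathrm{Gap}(\hat\pi)\ge\frac{\gamma V_{\max}}{64}\min\Big\{1,\sqrt{\tfrac DN}\Big\}\min\Big\{1,\sqrt{\tfrac{CD}M}\Big\}\right)\ge\frac17.$$
*A factor with zero denominator is read as $1$. The same bound holds with $C=1$ when the rankings compare disjoint pairs of the expert trajectories.*

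*Proof.* See Appendix A.4. ∎

**Comments on Theorem 4.4**: For $\delta=1/10$ we have $d\le8D$. So for $\gamma\ge1/2$ and the logistic link, (8) is optimal up to a universal constant, jointly in $N$, $M$, $C$, $\log|\mathcal R|$ and $V_{\max}$. When $\max\{N,M\}<8d$, the trivial bound $V_{\max}$ already matches. The cases $M=0$ and $N=0$ give the rates for each data source alone.

## 5 Conclusion

We sharpened the equilibrium guarantee of the ranking game and extended it to offline rankings. With an anchored loss, the game attains the minimax rate for learning from observations and rankings together. That rate is the product of the two individual rates.

**Limitations**: The product bound requires the new loss and a reward class that contains or approximates $R_{gt}$. Algorithm 1 enumerates that class, and we do not bound the interaction cost of its policy optimizer. The lower bound concerns LfO with the logistic link, and faster rates can be possible when actions are observed. We do not analyze the mixup variant of $L_k$, and we report no experiments.

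## A Theory

### A.1 Proof of Theorem 4.1

Write $p=\rho^E$ and $q=\rho^{\hat\pi}$, and set
$$\mu=\frac{p+q}2,\qquad\bar\mu=\mu+\beta\,\frac{\rho^++\rho^-}2.$$
Define $h\in[-1,1]$ by $p=(1+h)\mu$ and $q=(1-h)\mu$. Define $\theta\in[0,1]$ by $\mu=\theta\bar\mu$. Norms and inner products in this subsection are those of $L^2(\bar\mu)$. The measure $\bar\mu$ has mass $1+\beta$, and
$$\int(1-\theta)\,d\bar\mu=\beta,\qquad \mathrm{TV}(p,q)=\int\theta|h|\,d\bar\mu.$$

Write $\hat R=\frac k2(1+g)$. Minimizing (1) pointwise gives $R^*=\frac k2(1+g^*)$, where
$$g^*=\theta h+(1-\theta)h',\qquad h'=\frac{d(\rho^+-\rho^-)}{d(\rho^++\rho^-)}\in[-1,1].$$
Completing the square, and using $\int h\,d\mu=0$, gives
$$L_k(\hat R;\hat\pi)-L_k(R^*;\hat\pi)=\frac{k^2}2\|g-g^*\|^2,\qquad J(\hat R;\pi^E)-J(\hat R;\hat\pi)=\frac{k\langle\theta h,g\rangle}{1-\gamma}.\tag{9}$$

**Part (a)**: By (9), $\|g-g^*\|\le b$ and $\langle\theta h,g\rangle\le a$. Hence $\langle\theta h,g^*\rangle\le a+b\|\theta h\|$.

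Let $\psi=\theta|h|-c(1-\theta)$. Since $c^2=1-2c$, we have pointwise
$$\theta hg^*+c^2(1-\theta)\ \ge\ \theta^2h^2-\theta(1-\theta)|h|+c^2(1-\theta)\ =\ \psi^2+c^2\theta(1-\theta)(1-|h|)\ \ge\ \psi^2.\tag{10}$$
Also $\|\theta h\|\le\|\psi\|+c\|1-\theta\|\le\|\psi\|+c\sqrt\beta$. Integrating (10) therefore gives
$$\|\psi\|^2\le a+b\big(\|\psi\|+c\sqrt\beta\big)+c^2\beta,$$
which is the same as $(\|\psi\|-b/2)^2\le a+(c\sqrt\beta+b/2)^2$. By Cauchy–Schwarz,
$$\mathrm{TV}(p,q)=c\beta+\int\psi\,d\bar\mu\le c\beta+\sqrt{1+\beta}\,\|\psi\|\le\Gamma.$$
Since $|\mathrm{Gap}(\hat\pi)|\le R^E_{\max}\mathrm{TV}(p,q)/(1-\gamma)$, this proves (3).

**Part (b)**: We first realize any finitely supported $p,q$ with $\mathrm{TV}(p,q)\le\gamma$ as visitations. Take the initial distribution $\rho_0=\min(p,q)/(1-\mathrm{TV}(p,q))$. From every state, one action draws the next state from $(p-(1-\gamma)\rho_0)/\gamma$, and a second action draws it from $(q-(1-\gamma)\rho_0)/\gamma$. Both are probability distributions.

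The expert always takes the first action and the agent always takes the second. Their visitations are $p$ and $q$, and every policy's visitation lies on the segment between them. So the agent is $\epsilon_\pi$-optimal whenever $\langle\theta h,g\rangle\le a$. The reward $R_{gt}=R^E_{\max}\mathbf 1\{p>q\}$ gives gap $R^E_{\max}\mathrm{TV}(p,q)/(1-\gamma)$.

*Case $\beta=0$.* Take $\mu$ uniform on two states, $h=(\Gamma,-\Gamma)$ and $g=(\Gamma-b,b-\Gamma)$. Then $\|g-g^*\|=b$, $\langle h,g\rangle=\Gamma(\Gamma-b)=a$ and $\mathrm{TV}(p,q)=\Gamma$.

*Case $b=0<\beta$.* Put
$$r=\sqrt{\frac{a+c^2\beta}{1+\beta}},\qquad m=\frac{\beta(r+c)}{1-r}.$$
Then $r\le\Gamma<1$ and $\Gamma=r+(1-r)m$, so $0<m<1$. On four states, take
$$\mu=\tfrac12(1-m,\,1-m,\,m,\,m),\qquad h=(r,-r,1,-1).$$
Let $\rho^+$ and $\rho^-$ be the point masses at states 4 and 3 respectively, and let $g=g^*$.

On states 1 and 2 we have $\theta=1$. On states 3 and 4 we have $\theta=m/(m+\beta)=(r+c)/(1+c)$ and $h'=-h$. Thus $\psi\equiv r$, and (10) holds with equality. It follows that $\langle\theta h,g\rangle=(1+\beta)r^2-c^2\beta=a$, while $\mathrm{TV}(p,q)=(1-m)r+m=\Gamma$.

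*Correct rankings.* Take $a=0$ in the last instance and change $R_{gt}$ to $R^E_{\max}\mathbf 1_{\{1,4\}}$. The offline ranking is now strictly correct. The gap is $R^E_{\max}/(1-\gamma)$ times
$$(1-m)r-m=(c-o(1))\sqrt\beta.$$
This is positive for small $\beta$, so the expert is optimal.

**Part (c)**: Let $s=\langle h,\phi\rangle\in[-1,1]$, so that $\mathrm{Gap}(\hat\pi)=sR^E_{\max}/(1-\gamma)$. The first identity in (9) holds for every reward, so $\|g-h\|^2\le\|s\phi-h\|^2+b^2$. Expanding and using $\|\phi\|\le1$ gives $s^2\le2\langle h,g\rangle+b^2\le2a+b^2$. ∎

**The Exponent of $\epsilon_r$**: For small $\epsilon_r$, let $\beta=0$, $m=2\epsilon_r$ and $r^2=m/(4(1-m))$. Use the four-state $\mu$ above with
$$h=(r,-r,\tfrac12,-\tfrac12),\qquad g=(r,-r,-\tfrac12,\tfrac12).$$
Let the empirical visitations of the expert and the agent be $(1+g)\mu$ and $(1-g)\mu$. The empirical loss is minimized by $\frac k2(1+g)$, and it differs from (1) by $km|R(3)-R(4)|\le2R_{\max}^2\epsilon_r$. Since $\langle h,g\rangle=0$, the hypotheses of (2) hold with $\epsilon_\pi=0$. Yet $\mathrm{TV}(p,q)\ge(1-m)r\ge\sqrt{\epsilon_r}/2$.

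### A.2 Proof of Theorem 4.2

We reduce the gap to the errors of the margins, and then bound those errors using both samples.

**From the Equilibrium to the Margins**: Let $e(R)=\ell(R)-\mathbb E_Ef_R$. By the definition of $f_R$,
$$V_{\max}\ell(R)=J(R;\pi^E)-J(R_0;\pi^E)+V_{\max}e(R).$$
For any $R\in\mathcal R^\pm$, the two equilibrium conditions give
$$J(R;\hat\pi)-V_{\max}\ell(R)\ \ge\ L_{\rm anc}(\hat w;\hat\pi)-\epsilon_L\ \ge\ L_{\rm anc}(\hat w;\pi^E)-\epsilon_L-\epsilon_\pi.$$
Moreover $L_{\rm anc}(\hat w;\pi^E)=J(R_0;\pi^E)-V_{\max}\sum_{R'}\hat w(R')e(R')$. The term $J(R_0;\pi^E)$ cancels, leaving
$$J(R;\pi^E)-J(R;\hat\pi)\le\epsilon_\pi+\epsilon_L+V_{\max}\Big[\max_{R'\in\mathcal R^\pm}e(R')-e(R)\Big].\tag{11}$$

**Concentration**: We use Bernstein's inequality in the following form. For $n$ i.i.d. variables with variance $\sigma^2$ in an interval of length $B$, the sample mean is within $\sigma\sqrt{2d/n}+Bd/n$ of the mean, except with probability $2e^{-d}$. The events below range over all possible anchors, so the two samples need not be independent.

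*(E1) Medians of means.* For all $f=G_R-G_{R'}$ with $R,R'\in\mathcal R$, the median of means is within $2\sigma/\sqrt n$ of the mean. Here $n$ is the block size, and the mean and $\sigma$ refer to the sample in use.

The argument is standard (see Lugosi & Mendelson, 2019). By Chebyshev's inequality, each block fails with probability at most $1/4$. By Hoeffding's inequality, at least half of the $8d$ blocks fail with probability at most $e^{-d}$. If $N\ge8d$, then $n\ge N/(16d)$ and the error is at most $8\sigma_E(f)u$. Otherwise it is at most $2\sigma_{\nu'}(f)$.

*(E2) Means and variances.* If $N\ge8d$, then for all $f=G_R-G_{R'}$ with $R\in\mathcal R^\pm$ and $R'\in\mathcal R$,
$$|\bar f-\mathbb E_Ef|\le\sqrt2\,\sigma_E(f)u+2u^2,\qquad|\hat\sigma(f)-\sigma_E(f)|\le4u.$$
The first bound is Bernstein's. The second follows by rescaling Theorem 10 of Maurer & Pontil (2009): for $N\ge2$ i.i.d. variables in $[0,1]$, $|\hat\sigma-\sigma|\le\sqrt{2d/(N-1)}$ except with probability $2e^{-d}$.

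*(E3) Norms.* For $\varphi=P^*-P_{R_{gt}}$, and for all $\varphi=P_R-P_{R'}$ with $R,R'\in\mathcal R$,
$$\big|\|\varphi\|_M-\|\varphi\|_\nu\big|\le2v.$$
Indeed, Bernstein's inequality for $\varphi^2\in[0,1]$ gives $\big|\|\varphi\|_M^2-\|\varphi\|_\nu^2\big|\le\sqrt2\|\varphi\|_\nu v+v^2$. If the two norms sum to at least $2v$, divide by their sum. Otherwise the claim is immediate.

*(E4) Label noise.* For all $\varphi=P_R-P_{R_{gt}}$ with $R\in\mathcal R$, the empirical inner product satisfies $\langle\varphi,y-P^*\rangle_M\le v\|\varphi\|_M$. By Hoeffding's inequality, conditionally on the ranked pairs, each of these fails with probability at most $e^{-d}$.

The total failure probability is at most $(1+8+4+1)|\mathcal R|^2e^{-d}\le\delta$. Assume from now on that (E1)–(E4) hold.

**Locating the Anchor**: Let $\varphi=P_{R_0}-P_{R_{gt}}$. Optimality of $R_0$, followed by (E4) and (E3), gives
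$$\|\varphi\|_M^2\le2\langle\varphi,y-P_{R_{gt}}\rangle_M\le2\|\varphi\|_M\,(v+\xi+2v).$$
So $\|\varphi\|_M\le6v+2\xi$ and $\|\varphi\|_\nu\le8v+2\xi$. In particular, $R_{gt}\in\mathcal R_0$ whenever $\xi\le v$.

By (E3), every $R\in\mathcal R_0$ has $\|P_R-P_{R_0}\|_\nu\le10v$. With $\omega_*=\omega(10\max\{v,\xi\})$, we conclude that
$$\sigma_E(f_R)\le\|f_R\|_E\le\omega_*\qquad\text{for all }R\in\mathcal R_0\cup\{R_{gt}\}.\tag{12}$$

**The Case $N\ge8d$**: Event (E2) gives
$$|\bar f_R-\mathbb E_Ef_R|\le2\hat\sigma(f_R)u+8u^2\le2\sigma_E(f_R)u+16u^2.$$
Combining this with the first bound in (E2), with $\mathbb E_Ef_R\ge-1$, and with (E1), we obtain
$$\begin{aligned}|e(R)|&\le8\sigma_E(f_R)u&&\text{for }R\in\mathcal R_0,\\0\le-e(R)&\le4\sigma_E(f_R)u+18u^2&&\text{for }R\notin\mathcal R_0.\end{aligned}\tag{13}$$
By (12) and (13), $\max_Re(R)\le8\omega_*u$. If $R_{gt}\in\mathcal R_0$, then $-e(R_{gt})\le8\omega_*u$. Otherwise $\xi>v$ and $-e(R_{gt})\le4\omega_*u+18u^2$. Substituting in (11) proves (6).

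For (7), use only $\sigma_E(f_R)\le1$ and $u\le1/\sqrt8$ in (13). This gives $-11u\le e(R)\le8u$ on $\mathcal R^\pm$. Now apply (11) to both $R_{gt}$ and $R_{\max}-R_{gt}$. This argument uses only (E1) and (E2), which concern the expert sample. It therefore holds for every choice of $R_0$ and $\mathcal R_0$, and hence for adversarial rankings.

**The Case $N<8d$**: Here $u>1/\sqrt8$. Since $|\mathrm{Gap}|\le V_{\max}$, bound (7) is trivial, and so is (6) when $\xi>v$.

Suppose $\xi\le v$, so that $R_{gt}\in\mathcal R_0$. Outside $\mathcal R_0$ we have $e(R)\le0$. On $\mathcal R_0$, (E1), (4) and (12) give
$$|e(R)|\le2\sigma_{\nu'}(f_R)+|\mathbb E_{\nu'}f_R-\mathbb E_Ef_R|\le\sqrt5\,\omega_*.$$
The bracket in (11), for $R=R_{gt}$, is thus at most $2\sqrt5\,\omega_*\le16\,\omega_*\min\{1,u\}$. This proves (6).

Finally, (8) follows from (6) with $\xi=0$ and $\omega(10v)\le2\min\{1,5\kappa\sqrt C\,v\}$. ∎

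### A.3 Proof of Lemma 4.3

The losses $G_R(\tilde\tau_t)-\ell(R)$ lie in $[-1,2]$. For losses in an interval of length 3, exponential weights has regret at most $\log|\mathcal R^\pm|/\eta+9\eta T/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). This is at most $3\sqrt{dT/2}$.

For each $R$, the terms $(G_{R_{w_t}}-G_R)(\tilde\tau_t)$ lie in $[-1,1]$. By the Azuma–Hoeffding inequality, the sum of their conditional means exceeds their sum by at most $\sqrt{2dT}$, except with probability $e^{-d}$.

A union bound over $\mathcal R^\pm$ gives the second inequality below. The first follows from the choice of $\pi_t$:
$$\sup_\pi L_{\rm anc}(\hat w;\pi)-\epsilon\ \le\ \frac1T\sum_tL_{\rm anc}(w_t;\pi_t)\ \le\ \min_wL_{\rm anc}(w;\hat\pi)+4V_{\max}\sqrt{d/T}.$$
The difference $\sup_\pi L_{\rm anc}(\hat w;\pi)-\min_wL_{\rm anc}(w;\hat\pi)$ is the sum of the two players' errors. ∎

### A.4 Proof of Theorem 4.4

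We use Assouad's method on a family in which each hidden sign is weakly visible in both kinds of data.

**The Instances**: Set
$$\lambda=\tfrac14\min\{1,\sqrt{D/N}\},\qquad\zeta=\tfrac12\min\{1,\sqrt{CD/M}\}.$$
The initial state $i$ is uniform on $\{1,\dots,D\}$. An action $o\in\{-1,1\}$ leads to the absorbing state $(i,s)$, $s\in\{-1,1\}$, with probability $(1+os\lambda)/2$. A third action leads to an absorbing state $\bot$.

For $z\in\{-1,1\}^D$, let $R_z(i,s)=R_{\max}(1+z_is\zeta)/2$, with zero reward at all other states. Action $o$ has value $\gamma V_{\max}(1+oz_i\lambda\zeta)/2$ at $i$, and the third action has value $0$. The expert plays $z_i$, which is optimal.

Let $W_i$ be the probability that the learned policy does not play $z_i$ at $i$, and let $W=\frac1D\sum_iW_i$. Each wrong action loses at least $\gamma V_{\max}\lambda\zeta$, so
$$\mathrm{Gap}(\hat\pi)\ge\gamma V_{\max}\lambda\zeta\,W.\tag{14}$$

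Let $\nu'$ be the trajectory law of the policy that plays each of $\pm1$ with probability $1/C$, and the third action otherwise. The path to $(i,s)$ has mass $1/(CD)$ under $\nu'$ and at most $1/D$ under the expert. So the coverage condition holds. The rankings are drawn independently of the expert sample.

**Information About One Sign**: Let $z$ and $z'$ differ only at coordinate $i$. One state-only expert trajectory contributes KL divergence
$$\frac\lambda D\log\frac{1+\lambda}{1-\lambda}\le\frac{3\lambda^2}D.$$
Bernoulli laws with logits $t$ and $t'$ have KL divergence at most $(t-t')^2/8$, because $\log(1+e^t)$ has second derivative at most $1/4$. The function $f=G_{R_z}-G_{R_{z'}}$ is bounded by $\zeta$ and vanishes off the two paths to $(i,\pm1)$. So one label contributes at most
$$\tfrac18\,\mathbb E_\nu\big(f(\tau)-f(\tau')\big)^2\le\tfrac14\,\mathbb E_{\nu'}f^2\le\frac{\zeta^2}{2CD}.$$
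If the ranked pairs are instead taken from the expert sample, then $\mathbb E_Ef^2\le\zeta^2/D$. The same bound then holds with $C=1$, and the trajectories themselves are already counted.

In both cases, the chain rule bounds the total KL divergence by $3/16+1/8<1/2$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$.

**Conclusion**: For any output policy, the values of $W_i$ under $z$ and $z'$ sum to at least $1$. Hence $\mathbb E_zW_i+\mathbb E_{z'}W_i\ge1/2$. Averaging over $i$ and $z$ gives some $z$ with $\mathbb E_zW\ge1/4$. Since $W\le1$, it follows that $\Pr_z(W\ge1/8)\ge1/7$. Substituting in (14) completes the proof. ∎
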